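# A SHORT PROOF OF THE SMOOTH REPRESENTATION THEOREM FOR PARAMETRIC POLYHEDRAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of D. T. Luc, if the entries of a finite linear system are $C^r$ functions of a parameter, then near each point of an open dense set of parameters the solution set is either empty or generated by finitely many points and directions of class $C^r$. We prove this by one induction on the number of unknowns. The argument rests on two facts: a continuous function has constant sign on some nonempty open set, and a line meets a polyhedron in an interval.

*2020 Mathematics Subject Classification.* 52A20, 90C31.

*Key words and phrases.* Parametric polyhedron, smooth representation, Minkowski–Weyl theorem, parametric linear problem.

## 1. INTRODUCTION

Let $M(\omega)\subseteq\mathbb R^n$ be the solution set of finitely many linear inequalities and equations whose entries are $C^r$ functions of a parameter $\omega$. For each $\omega$ this set is the sum of the convex hull of finitely many points and the cone generated by finitely many directions. Can these points and directions be taken of class $C^r$ in $\omega$? The equation $\omega x=0$ shows that some parameters must be excluded. Luc [5, Proposition 2.1] proved that every nonempty open set of parameters contains a nonempty open set on which the answer is positive, and he derived from this several sensitivity results in optimization. The theorem was later extended to semiclosed polyhedra in [1].

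The proof in [5] starts from a theorem of Luc and Dien [6] on the generic continuity of the map $M$. It then follows the vertices by limiting arguments, stabilizes their active constraints, constructs a smooth basis of the lineality space, and repeats the analysis of vertices on a cross-section of the recession cone. A related result, for cones whose entries are Puiseux fractions in one large parameter, is proved in [3, Theorem 2]. That proof invokes the Minkowski–Weyl theorem, factors out the lineality space, lists the candidates for extreme rays, and fixes the signs of the constraints on them.

Our aim is to prove Luc's theorem in full without these constructions. The ideas we use have the following sources. Drawing a line through a point and applying induction where the line leaves the set is the classical proof that a bounded polyhedron is a polytope (see [7]). Kaibel [4] adapted it to cones without parameters. He selects a line suited to the cone by a lemma on kernels, and treats subspaces and their half-spaces separately. Fixing the signs of the coefficients of one unknown and then solving for it belongs to parametric Fourier–Motzkin elimination. Jiang and Luli [2, Proposition 2.6] use this to construct a $C^m$ selection, $m\le 2$, for systems with a semialgebraic matrix on suitable intervals. One could also fix signs along the double description method [8], at the cost of passing to a cone and back and of proving that its pairwise combinations generate.

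What makes the present proof short is that the line is always parallel to the last coordinate axis, and that the hyperplane $x_n=0$ is added to the constraint hyperplanes. The direction of the line then needs no selection and does not depend on $\omega$. Moreover, empty sets, unbounded sets and sets containing lines are all covered by the same inductive step. No vertices, ranks, determinants, homogenization or set-valued continuity are needed. The Minkowski–Weyl theorem is not assumed either: finite generation of a polyhedron is the case of constant entries.

Section 2 contains the proof, followed by two corollaries which recover the continuity of $M$ and the smoothness of its vertices. Section 3 shows how the application to the parametric linear problem follows.

## 2. A SMOOTH REPRESENTATION BY SLICING

In what follows $\Omega$ is an open subset of a finite dimensional space, $0\le r\le\infty$, and
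$$M(\omega)=\{x\in\mathbb R^n:\ \langle a_i(\omega),x\rangle+\alpha_i(\omega)\le 0,\ i=1,\dots,p\},$$
where $a_i\in C^r(\Omega,\mathbb R^n)$ and $\alpha_i\in C^r(\Omega,\mathbb R)$. Equations are included, each being a pair of inequalities.

We write $\operatorname{conv}$ for the convex hull and $\operatorname{cone}$ for the set of nonnegative linear combinations, with $\operatorname{conv}\emptyset=\emptyset$ and $\operatorname{cone}\emptyset=\{0\}$. A *representation* of $M$ on an open set $V\subseteq\Omega$ is a pair of finite sets $P,D\subseteq C^r(V,\mathbb R^n)$, called the points and the directions, such that
$$M(\omega)=\operatorname{conv}P(\omega)+\operatorname{cone}D(\omega)\qquad\text{for all }\omega\in V.$$
Here $P(\omega)=\{v(\omega):v\in P\}$, and likewise for $D$. The case $P=\emptyset$ means that $M$ is empty-valued on $V$, and we then take $D=\emptyset$. A representation on $V$ restricts to one on any open subset of $V$.

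**Lemma 2.1.** *Given finitely many continuous real functions on a nonempty open set $U$, there is a nonempty open subset of $U$ on which each of them has constant sign (positive, negative or zero).*

*Proof.* For one function $f$, take a nonempty set among $\{f>0\}$ and $\{f<0\}$. If both are empty, take $U$. Repeat with the next function inside the set obtained. $\square$

We can now prove Luc's theorem.

**Proposition 2.1.** *Every nonempty open set $U\subseteq\Omega$ contains a nonempty open set $U'$ on which $M$ has a representation. That is, either $M$ is empty-valued on $U'$, or there are $v_1,\dots,v_m\in C^r(U',\mathbb R^n)$ and an integer $k$, $0<k\le m$, with*
$$M(\omega)=\Big\{\sum_{j=1}^m\lambda_jv_j(\omega):\ \lambda_1,\dots,\lambda_m\ge0,\ \sum_{j=1}^k\lambda_j=1\Big\}\qquad\text{for all }\omega\in U'.$$

*Proof.* We use induction on $n$, for all systems and all parameter sets at once. If $n=0$, the system reads $\alpha_i(\omega)\le0$. Once the signs of the $\alpha_i$ are fixed by Lemma 2.1, $M$ is identically $\emptyset$ or identically $\{0\}$.

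Let $n\ge1$. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, put $e=(0,1)$, and write the system as
$$g_i(\omega,y)+\gamma_i(\omega)\,t\le0,\qquad i=1,\dots,p,\tag{1}$$
where $g_i$ is affine in $y$ and $\gamma_i=\langle a_i,e\rangle$. By Lemma 2.1 we may assume that each $\gamma_i$ has constant sign on $U$. The following finite sets are then defined independently of $\omega\in U$:
$$H=\{0\}\cup\{-g_i/\gamma_i:\ \gamma_i\ne0\},\qquad E=\{d\in\{e,-e\}:\ \langle a_i,d\rangle\le0\text{ for all }i\}.$$
Each function $h\in H$ is affine in $y$, with coefficients of class $C^r$ on $U$. It determines a slice
$$M_h(\omega)=\{(y,t)\in M(\omega):\ t=h(\omega,y)\}.$$

Substituting $t=h(\omega,y)$ in (1) gives a linear system in $n-1$ unknowns with $C^r$ entries. Applying the induction hypothesis to these systems one after another, we obtain a nonempty open $U'\subseteq U$ on which all their solution sets have representations. The slice $M_h(\omega)$ is the image of the corresponding solution set under the affine map $y\mapsto(y,h(\omega,y))$. Applying this map to the points, and its linear part to the directions, gives a representation $(P_h,D_h)$ of $M_h$ on $U'$. We claim that $M$ is represented on $U'$ by
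$$P=\bigcup_{h\in H}P_h,\qquad D=E\cup\bigcup_{h\in H}D_h$$
(with $D$ discarded if $P=\emptyset$). Fix $\omega\in U'$, drop it from the notation, and put $N=\operatorname{conv}P+\operatorname{cone}D$. Letting $s\to\infty$ in the system shows that
$$\text{if } x+sd\in M\text{ for all }s\ge0,\text{ then }\langle a_i,d\rangle\le0\text{ for all }i.\tag{2}$$

*The inclusion $N\subseteq M$.* The points of $P$ lie in $M$. Every $d\in D$ satisfies $\langle a_i,d\rangle\le0$ for all $i$: this is the definition if $d\in E$, and it follows from (2) with any $x\in P_h$ if $d\in D_h$. Hence every point of $N$ solves the system.

*The inclusion $M\subseteq N$.* The set $N$ is convex, contains every slice, and is stable under adding nonnegative multiples of members of $E$. Let $x=(y,t)\in M$, and let $L=M\cap(x+\mathbb Re)$. By (1), $L$ is a closed interval, and any endpoint of it has the form $(y,-g_i(y)/\gamma_i)$ with $\gamma_i\neq0$. Thus every endpoint lies in a slice, and hence in $N$.

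- If $L$ is a segment, possibly a single point, then $L\subseteq N$ by convexity.
- If $L$ is a half-line, its endpoint is in $N$ and its direction is in $E$ by (2). So $L\subseteq N$.
- If $L$ is a line, it contains $(y,0)\in M_0\subseteq N$, and $E=\{e,-e\}$ by (2). So $L\subseteq N$.

In each case $x\in N$. $\square$

This completes the proof of the theorem. The continuity and vertex statements from which [5] starts can now be obtained as consequences.

**Corollary 2.1.** *The union $G$ of the open sets on which $M$ has a representation is open and dense in $\Omega$. If $\omega_0\in G$ and $x_0\in M(\omega_0)$, then $M$ has a $C^r$ selection near $\omega_0$ taking the value $x_0$ at $\omega_0$. In particular, $M$ is lower semicontinuous on $G$.*

*Proof.* Density is Proposition 2.1. Write $x_0=\sum_j\lambda_jv_j(\omega_0)$ as in that proposition. With the $\lambda_j$ kept fixed, $\omega\mapsto\sum_j\lambda_jv_j(\omega)$ is the required selection. $\square$

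For the second corollary we use standard facts about a single set $Q=\operatorname{conv}P+\operatorname{cone}D$, with $P,D$ finite, which has a vertex [9, §§18–19]. Its recession cone is $\operatorname{cone}D$. This cone is generated by its extreme rays, and each of them has a generator in $D$. All vertices of $Q$ belong to $P$, and $Q$ is the sum of their convex hull and $\operatorname{cone}D$.

**Corollary 2.2.** *In Proposition 2.1 one can choose $U'$ and the representation $(P,D)$ so that, at every $\omega\in U'$ where $M(\omega)$ has a vertex, $P$ lists the vertices of $M(\omega)$ and $D$ lists generators of the extreme rays of its recession cone, each vertex and each ray occurring once.*

*Proof.* Among all representations on nonempty open subsets of $U$, take one with $|P|+|D|$ least. Call $v\in P$, respectively $d\in D$, redundant at $\omega$ if
$$v(\omega)\in\operatorname{conv}(P\setminus\{v\})(\omega)+\operatorname{cone}D(\omega),\qquad\text{respectively}\qquad d(\omega)\in\operatorname{cone}(D\setminus\{d\})(\omega).$$
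Each condition expresses the solvability of a linear system with $C^r$ entries. By Proposition 2.1 we may shrink the open set until each holds everywhere or nowhere. A member that is redundant everywhere could be deleted, so by minimality no member is redundant anywhere. The facts recalled above now give the assertion. $\square$

We end the section with two observations. First, the proof of Proposition 2.1 uses only the continuity of the entries, their sums and products, and division by functions without zeros. It therefore applies unchanged with "real analytic" or "locally Lipschitz" in place of $C^r$.

Second, the exceptional set $\Omega\setminus G$ is nowhere dense, but it need not have measure zero. Let $a\in C^\infty(\mathbb R,\mathbb R)$ vanish exactly on a Cantor set $K$ of positive measure. The solution set of $a(\omega)x=0$ is $\mathbb R$ on $K$ and $\{0\}$ off $K$, so it is lower semicontinuous at no point of $K$.

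## 3. PARAMETRIC LINEAR PROBLEM

Let $c\in C^r(\Omega,\mathbb R^n)$, and let $M$ be as in Section 2. Put
$$\varphi(\omega)=\inf_{x\in M(\omega)}\langle c(\omega),x\rangle,\qquad S(\omega)=\{x\in M(\omega):\ \langle c(\omega),x\rangle=\varphi(\omega)\}.$$
The following result is due to Luc [5, Proposition 3.1]. His deduction of it amounts to one more use of Lemma 2.1.

**Proposition 3.1.** *Let $M$ have nonempty values on a nonempty open set $U\subseteq\Omega$. Then one of the following holds on some nonempty open set $U'\subseteq U$:*

(i) *$\varphi=-\infty$, and there is $d\in C^r(U',\mathbb R^n)$ such that $d(\omega)$ is a recession direction of $M(\omega)$ and $\langle c(\omega),d(\omega)\rangle<0$ for all $\omega\in U'$;*

(ii) *$S$ has a representation $(P_*,D_*)$ with $P_*\neq\emptyset$, $\langle c,v\rangle=\varphi$ for $v\in P_*$, and $\langle c,d\rangle=0$ for $d\in D_*$. In particular, $\varphi$ is finite and of class $C^r$.*

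*Proof.* Take a representation $(P,D)$ of $M$ on a nonempty open subset of $U$. By Lemma 2.1, shrink this subset so that the functions $\langle c,d\rangle$ for $d\in D$, and $\langle c,v-w\rangle$ for $v,w\in P$, have constant signs. If some $\langle c,d\rangle$ is negative, (i) holds.

Otherwise let $\mu=\min_{v\in P}\langle c,v\rangle$. The sets $P_*=\{v\in P:\langle c,v\rangle=\mu\}$ and $D_*=\{d\in D:\langle c,d\rangle=0\}$ do not depend on $\omega$. For $x=\sum_{v\in P}\lambda_vv+\sum_{d\in D}\lambda_dd$, with nonnegative coefficients and $\sum_{v\in P}\lambda_v=1$, we have
$$\langle c,x\rangle-\mu=\sum_{v\in P}\lambda_v\big(\langle c,v\rangle-\mu\big)+\sum_{d\in D}\lambda_d\langle c,d\rangle\ge0.$$
Equality holds exactly when $\lambda_v=0$ for $v\notin P_*$ and $\lambda_d=0$ for $d\notin D_*$. Hence $\varphi=\mu$, and (ii) holds. $\square$

## REFERENCES

[1] Y. P. Fang, N. J. Huang and X. Q. Yang, *Local smooth representations of parametric semiclosed polyhedra with applications to sensitivity in piecewise linear programs*, J. Optim. Theory Appl. **155** (2012), 810–839.

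[2] F. Jiang and G. K. Luli, *Smooth solutions to systems of linear inequalities on $\mathbb R$*, arXiv:2606.22805 (2026).

[3] M. Joswig, G. Loho, B. Lorenz and B. Schröter, *Linear programs and convex hulls over fields of Puiseux fractions*, arXiv:1507.08092 (2015).

[4] V. Kaibel, *Another proof of the fact that polyhedral cones are finitely generated*, arXiv:0912.2927 (2009).

[5] D. T. Luc, *Smooth representation of a parametric polyhedral convex set with application to sensitivity in optimization*, Proc. Amer. Math. Soc. **125** (1997), 555–567.

[6] D. T. Luc and P. H. Dien, *Differentiable selection of optimal solutions in parametric linear programming*, Proc. Amer. Math. Soc. **125** (1997), 883–892.

[7] J. Matoušek, *Lectures on Discrete Geometry*, Graduate Texts in Math. 212, Springer-Verlag, New York, 2002.

[8] T. S. Motzkin, H. Raiffa, G. L. Thompson and R. M. Thrall, *The double description method*, Contributions to the Theory of Games II, Ann. of Math. Studies 28, Princeton Univ. Press, Princeton, NJ, 1953, pp. 51–73.

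[9] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, NJ, 1970.
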